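\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{step}{Step}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\PX}{\mathcal{P}(\X)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Sm}{\mathcal{S}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sgn}{sgn}

\title{On the Divergences That Can Be Minimized\\ from Finitely Many Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

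\begin{abstract}
The best Kullback--Leibler (KL) approximation of a distribution in an exponential family is a function of finitely many of its moments. We determine all the $f$-divergences for which this remains true up to a constant factor. Any reconstruction rule is allowed, and so is any finite list of moments that does not depend on the reference measure. The answer is a discrete set: up to constants, these are the divergences with $f'(x)=\ln^a x+\ln^d x$, where $a\le d$ are \emph{odd} positive integers. A generator may thus grow like $x\ln^3x$, but not like $x\ln^2x$. No smoothness is assumed. For these divergences, the moments of degree at most $d$ of the $k$ features give the best approximation within a factor $3^{d+1}$, and order $k^d$ moments are necessary. For the Hellinger, $\chi^2$, reverse KL and total variation divergences, no finite list gives any constant factor, even with one feature. Under a nondegeneracy assumption, we extend the classification to deformed exponential families.
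\end{abstract}

\section{Introduction}

\subsection{Best approximation from moments}

A distribution is often known only through the expectations of a few functions. In Distributional Reinforcement Learning (DistRL), polynomial moments of the return are what the Bellman recursion propagates exactly \citep{rowland,bringas}. In compressive learning, a data set is replaced by a vector of empirical averages before any model is fitted \citep{gribonval}. In both cases one would like to find the member of a model that is closest to the unknown distribution $\mu$. The divergence to be minimized depends on all of $\mu$, so it is not clear that the moments contain the answer.

\subsection{Maximum-entropy reconstruction}

For the KL divergence and an exponential family, they do. The maximum-entropy distribution with prescribed expectations of $k$ features \citep{jaynes} is the KL projection of $\mu$ onto the exponential family generated by these features \citep{csiszar75}. The same $k$ expectations serve for every reference measure. Error bounds for the reconstruction then follow from approximation theory \citep{barron,bringas}.

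KL is not always the loss of interest, however. Robustness calls for the Hellinger or total variation distance, while the control of rare events calls for losses that punish an underestimated probability more severely than KL does.

\subsection{$f$-divergences}

The natural class in which to look for alternatives is that of the $f$-divergences \citep{csiszar67,ali}. Several exact properties are known to isolate KL in it, such as being a Bregman divergence or generating a rule of inference with prescribed invariances \citep{csiszar91,amari,jiao}. Other divergences have projection theorems of their own, for other models \citep{kumar}.

The closest work, and our starting point, is that of \citet{bec}. They prove that KL is the only $C^2$ $f$-divergence whose projection onto the associated deformed exponential family is obtained by matching the moments of the features, and they ask whether other divergences appear when a constant factor is tolerated. Their theorem concerns one rule, applied to one list of moments. It does not say whether the information is really missing: a longer list and a different rule might recover the projection, at least approximately. This is the question studied here. A guarantee of this type is called instance optimality in compressed sensing \citep{cohen}. It differs from the approximate sufficiency of \citet{hayashi}, where the true distribution belongs to the model.

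\subsection{Contributions and Organisation of the Paper}

We call a generator $f$ \emph{finitely adapted} if, for every finite family of features, some finite list of moments determines the $D_f$-projection onto the exponential family up to a constant factor, whatever the reference measure.

\begin{itemize}
\item Our main result (Theorem~\ref{thm:main}) is that a convex generator is finitely adapted if and only if it is comparable to one with $f'(x)=\ln^ax+\ln^dx$, where $a\le d$ are odd. KL is the case $a=d=1$. It is therefore not alone, but the admissible exponents are isolated, although the property is insensitive to constants.
\item We bound the number of moments required (Theorem~\ref{thm:count}). It is of order $k^d$ for $k$ general features, and exactly $dk$ for polynomial features and moments on the line. It is infinite for the usual alternatives to KL.
\item We show that replacing the exponential family by a deformed one produces no new loss, among losses that are quadratic near the diagonal, and we classify the admissible pairs of a loss and an entropy (Theorem~\ref{thm:deformed}).
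\end{itemize}

The positive part uses a closest pair between two sets of measures, as in \citet{tusnady}. Its analysis combines the tangent lower bound of dual divergence estimators \citep{broniatowski} with a comparison at a midpoint, an idea familiar from $\rho$-estimation \citep{baraud}. The negative part rests on the principle that only polynomials preserve low rank when applied entrywise. Exact forms of this principle are known \citep{guillot,alman}, and a related parity phenomenon occurs for sketches of $\ell_p$ norms \citep{li}. We need a form that tolerates multiplicative errors. We derive it from the classical smoothing property of the Radon transform; the idea of constraining a kernel through the regularity of its averages comes from \citet{lafforgue}.

Section~\ref{s:setting} gives the definitions and states the results. Section~\ref{s:connections} discusses their consequences. Section~\ref{s:proof} proves Theorems~\ref{thm:main} and~\ref{thm:count}, and Section~\ref{s:example} works out an example. Appendix~\ref{s:app} treats deformed families.

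\section{Formal setting and notation}\label{s:setting}

Let $\Omega$ be a set. Two finite families of real functions on $\Omega$ play different roles:
\[
\T=(T^0,\dots,T^k),\qquad \Sm=(S^0,\dots,S^N),\qquad T^0=S^0\equiv1 .
\]
The \emph{features} $\T$ define the model, and the \emph{moment functions} $\Sm$ define the data. No regularity is assumed of either. For a finite set $\X\subset\Omega$, let $\PX$ be the set of probability vectors on $\X$ with positive entries, and for $\nu\in\PX$ let
\[
M^\Sm_\nu=\bigl\{\mu\in\PX:\ \mu(S^j)=\nu(S^j)\text{ for all }j\bigr\}.
\]
We write $A\lesssim B$ for an inequality up to a positive constant factor, and $A\asymp B$ when it holds in both directions.

\subsection{Generators and families}

\begin{definition}
A \emph{generator} is a convex function $f:(0,\infty)\to\R$ with $f(1)=0$, $f(x)>0$ for $x\ne1$, and $f'(1+)=-f'(1-)$. Its divergence is
\[
D_f(\mu,\nu)=\sum_{x\in\X}\nu(x)\,f\Bigl(\frac{\mu(x)}{\nu(x)}\Bigr).
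\]
Two generators are \emph{comparable} if $f\asymp\tilde f$ on $(0,\infty)$.
\end{definition}

Every strictly convex function vanishing at $1$ becomes a generator after the addition of a multiple of $x-1$, which does not affect $D_f$. Total variation is also included.

A \emph{link} is an increasing homeomorphism $h$ from an open interval $I\ni0$ onto $\R$, with $h(0)=0$. Together with a reference measure $\lambda\in\PX$, it defines the model
\[
\E=\bigl\{\lambda e^{h(y)}:\ y\in\spn\T,\ y(\X)\subset I\bigr\}\cap\PX ,
\]
which is closed in $\PX$. \emph{Unless stated otherwise, $h$ is the identity and $\E$ is the exponential family.} If $g$ is a $C^2$ generator with $g''>0$, the link $h=\ln\circ(g')^{-1}$ gives the $g$-exponential family $\E_g$ of \citet{bec}.

\subsection{Sufficient moments}

\begin{definition}\label{def:suff}
Let $C\ge1$. The family $\Sm$ is \emph{$C$-sufficient for $(f,\T)$} if, for every finite $\X\subset\Omega$ and all $\lambda,\nu\in\PX$, there is $\hat\nu\in\E$ such that
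\[
D_f(\mu,\hat\nu)\le C\,D_f(\mu,q)\qquad\text{for all }\mu\in M^\Sm_\nu\text{ and all }q\in\E .
\]
It is \emph{sufficient} if this holds for some $C$. The generator $f$ is \emph{finitely adapted} if every finite family $\T$, on every set $\Omega$, has a finite sufficient family $\Sm$.
\end{definition}

The reconstruction $\hat\nu$ may be any function of $\X$, $\lambda$ and the observed moments, and it need not match these moments. Both $N$ and $C$ may depend on $\T$ in any way. They may not depend on $\X$ or $\lambda$, and neither may $\Sm$; this is the order of quantifiers used by \citet{bec}. For KL, the Pythagorean identity says that $\Sm=\T$ is $1$-sufficient.

\begin{remark}\label{rem:invariance}
Sufficiency is preserved when $f$ is replaced by a comparable generator, and when $\spn\Sm$ is enlarged.
\end{remark}

\subsection{Beyond Kullback--Leibler}

For odd integers $1\le a\le d$, set
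\[
\psi_{a,d}(t)=t^a+t^d,\qquad f_{a,d}(x)=\int_1^x\psi_{a,d}(\ln z)\dd z,\qquad D_{a,d}=D_{f_{a,d}} .
\]
Then $D_{1,1}=2\,\KL$, and
\begin{equation}\label{eq:shape}
f_{a,d}(x)\asymp|x-1|^{a+1}\ \text{ on }(0,2],\qquad f_{a,d}(x)\asymp x\ln^dx\ \text{ on }[2,\infty).
\end{equation}
In particular, no two of these generators are comparable. Let $\T^{[d]}$ be the family of the $\binom{k+d}{d}$ monomials of degree at most $d$ in $T^1,\dots,T^k$.

\begin{theorem}\label{thm:main}
A generator $f$ is finitely adapted if and only if it is comparable to $f_{a,d}$ for some odd integers $1\le a\le d$. For every $\T$, the family $\T^{[d]}$ is $3^{d+1}$-sufficient for $(f_{a,d},\T)$.
\end{theorem}

The second result concerns specific features.

\begin{theorem}\label{thm:count}
Let $f$ be a generator and $k\ge1$.
\begin{itemize}
\item[(i)] If $\T=(1,x)$ on an open interval has a finite sufficient family, then $f(0+)<\infty$ and, for some $B\geq1$ and all large $x$,
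\[
(\ln x)^{1/B}\le f(x)/x\le(\ln x)^B .
\]
\item[(ii)] Let $\T=(1,x_1,\dots,x_k)$ on $\R^k$. Every $C$-sufficient family for $(f_{a,d},\T)$ has at least $c\,k^d/C^2$ elements, where $c>0$ depends only on $a$ and $d$.
\item[(iii)] Let $\T=(1,x,\dots,x^k)$ on $\R$. The family $(1,x,\dots,x^N)$ is sufficient for $(f,\T)$ if and only if $f\asymp f_{a,d}$ for some odd $a\le d$ with $dk\le N$.
\end{itemize}
\end{theorem}

Part (i) excludes total variation, the Jensen--Shannon and Jeffreys divergences, and every $\alpha$-divergence other than KL, including Hellinger, $\chi^2$ and reverse KL. One might suspect that these losses have merely been paired with the wrong model. For the smooth ones, the last result shows that no $g$-exponential family helps.

\begin{theorem}\label{thm:deformed}
Let $f$ be a generator with $f(x)\asymp(x-1)^2$ near $1$, and let $g$ be a $C^2$ generator with $g''>0$. Take $\E=\E_g$ in Definition~\ref{def:suff}. Then $f$ is finitely adapted if and only if there are odd positive integers $d$ and $n$ such that
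\[
f\asymp f_{1,d}\qquad\text{and}\qquad x\,g''(x)\asymp(1+|\ln x|)^{1/n-1}\quad\text{on }(0,\infty).
\]
\end{theorem}

\begin{remark}
These conditions give $f'(x)\gtrsim\ln^dx$ and $g'(x)\lesssim\ln^{1/n}x$ at infinity, so $g=f$ forces $d=n=1$. The divergences with $d\ge3$ can only be seen once the loss is separated from the entropy that generates the model.
\end{remark}

\section{Connections and implications of these results}\label{s:connections}

\subsection{Moment-based Distributional Reinforcement Learning}

The method of \citet{bringas} propagates $N$ polynomial moments of the return and fits a log-polynomial density of degree $N$. Theorem~\ref{thm:count}(iii) describes what else these moments can guarantee uniformly in the reference measure. Fitting degree $\lfloor N/d\rfloor$, with $d$ odd, gives a near-best approximation for the losses $D_{a,d}$. Up to constants, no other $f$-divergence has such a guarantee at any positive degree.

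To see what is gained, suppose that $\ln(\mu/\lambda)$ is uniformly within $\varepsilon\le1$ of $\spn\T$. After normalization, some $q\in\E$ satisfies $|\ln(\mu/q)|\le2\varepsilon$. By \eqref{eq:shape}, the reconstruction for $D_{d,d}$ then satisfies
\[
\Bigl(\sum_x\hat\nu(x)\min\Bigl\{\Bigl|\frac{\mu(x)}{\hat\nu(x)}-1\Bigr|,1\Bigr\}^{d+1}\Bigr)^{1/(d+1)}\le C_d\,\varepsilon ,
\]
with $C_d$ independent of the features and of $\lambda$. The Pythagorean identity gives this bound in quadratic mean. The additional moments give it in arbitrarily high means, which limits the mass of the region where the relative error is much larger than $\varepsilon$.

\subsection{Exponential families and statistical inference}

The higher moments of the log-likelihood ratio,
\[
V_\beta(\mu,\nu)=\sum_x\mu(x)\Bigl|\ln\frac{\mu(x)}{\nu(x)}\Bigr|^\beta,\qquad\beta\ge2,
\]
control the fluctuations of the likelihood, and they accompany KL in the theory of posterior contraction \citep{ghosal}. Since $x|\ln x|^\beta\lesssim(x-1)^2$ on $(0,2]$, the loss $\KL+V_\beta$ is comparable to an $f$-divergence whose generator is of order $(x-1)^2$ on $(0,2]$ and $x\ln^\beta x$ beyond. By Theorem~\ref{thm:main}, it can always be minimized up to a constant from finitely many moments exactly when $\beta$ is an odd integer. Controlling the third absolute moment in this way is possible, while controlling the second is not.

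The reason for the parity is simple. To decide between $p$ and $q=pe^y$, one needs a moment function that has the sign of $y$ and size about $|y|^\beta$. The polynomial $y^\beta$ does this when $\beta$ is odd. The main work is to show that irregular moment functions cannot do it for other exponents.

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:count}}\label{s:proof}

The ``if'' direction follows from a pointwise inequality that replaces the Pythagorean identity. For the converse, we first show that $\spn\Sm$ contains, for every log-likelihood ratio $y$, a test function lying between two explicit functions of $y$ (Steps~\ref{step:rare} and~\ref{step:test}). In dimension one, this forces polynomial growth (Step~\ref{step:growth}). In high dimension, averaging the test functions then produces a polynomial between the same bounds (Step~\ref{step:rigid}), and this polynomial determines $f$ (Lemma~\ref{lem:poly}).

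\subsection{The ``if'' direction}

\begin{lemma}\label{lem:pyth}
If $p,q\in\E$ and if $\mu,\mu'\in\PX$ have the same $\T^{[d]}$-moments, then
\[
D_{a,d}(\mu,p)\le3^d\bigl(D_{a,d}(\mu',p)+2D_{a,d}(\mu,q)\bigr).
\]
\end{lemma}

\begin{proof}
Write $f=f_{a,d}$ and $\psi=\psi_{a,d}$. First let $p,q$ be positive numbers, and put
\[
\delta_p(m)=p\,f(m/p),\qquad r=\sqrt{pq},\qquad\gamma=\psi\bigl(\tfrac12\ln(q/p)\bigr),\qquad X(m)=(m-r)\gamma .
\]
We have $\delta_p'(m)=\psi(\ln(m/p))$. As $\psi$ is odd, $\delta_p'(r)=\gamma$ and $\delta_q'(r)=-\gamma$. By convexity, for all $m,m'>0$,
\begin{equation}\label{eq:tangents}
\delta_p(r)+X(m')\le\delta_p(m'),\qquad\delta_q(r)-X(m)\le\delta_q(m).
\end{equation}
The inequality $|u+2v|^j\le3^{j-1}(|u|^j+2|v|^j)$, for $j=a$ and $j=d$, gives $|\delta_p'|\le3^{d-1}(|\delta_q'|+2|\gamma|)$. The function $\delta_q$ vanishes at $q$ and is monotone on each side of $q$, so its variation between $r$ and $m$ is at most $\delta_q(r)+\delta_q(m)$. Integrating from $r$ to $m$, we obtain
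\[
\delta_p(m)\le\delta_p(r)+3^{d-1}\bigl(\delta_q(m)+\delta_q(r)+2|X(m)|\bigr).
\]
The second inequality in \eqref{eq:tangents} gives $\delta_q(r)\le\delta_q(m)+X(m)$ and $|X(m)|\le X(m)+2\delta_q(m)$. Hence $\delta_p(m)\le3^d\bigl(\delta_p(r)+X(m)+2\delta_q(m)\bigr)$. With the first inequality in \eqref{eq:tangents},
\begin{equation}\label{eq:pointwise}
\delta_p(m)\le3^d\bigl(\delta_p(m')+2\delta_q(m)+(m-m')\gamma\bigr).
\end{equation}
Apply this at each $x\in\X$, with $m=\mu(x)$ and $m'=\mu'(x)$, and sum. Since $\ln(q/p)\in\spn\T$, we have $\gamma\in\spn\T^{[d]}$, and the last term sums to zero.
\end{proof}

Given $\nu$, choose a sequence $(\mu'_j,p_j)$ along which $D_{a,d}(\mu',p)$ tends to its infimum over $M^{\T^{[d]}}_\nu\times\E$. This choice uses only the observed moments. For any $(\mu,q)$ in the same product set, the infimum is at most $D_{a,d}(\mu,q)$, so Lemma~\ref{lem:pyth} gives
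\[
\limsup_j D_{a,d}(\mu,p_j)\le3^{d+1}D_{a,d}(\mu,q).
\]
As $f_{a,d}(x)/x\to\infty$, the entries of $p_j$ stay away from zero. Any limit point $\hat\nu$ of $(p_j)$ therefore belongs to $\E$ and satisfies Definition~\ref{def:suff} with $C=3^{d+1}$. With Remark~\ref{rem:invariance}, this proves the positive assertions of Theorem~\ref{thm:main}.

\begin{remark}\label{rem:weights}
Suppose only that, for all $p,q\in\E$, the space $\spn\Sm$ contains a function equal on $\X$ to $\omega\gamma$, where $A^{-1}\le\omega\le A$ and $A$ is fixed. Multiplying \eqref{eq:pointwise} by $\omega$ before summing shows that $\Sm$ is $A^23^{d+1}$-sufficient. This holds for any link, and also for real exponents $1\le a\le d$ if $t^j$ is read as $t|t|^{j-1}$.
\end{remark}

\begin{remark}
Inequality \eqref{eq:pointwise} can be integrated on any measure space, provided the $\T^{[d]}$-moments exist. A pair $(\mu',p)$ within $\eta$ of the infimum then satisfies $D_{a,d}(\mu,p)\le3^{d+1}D_{a,d}(\mu,q)+3^d\eta$ for every $q\in\E$.
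\end{remark}

\subsection{From sufficient moments to test functions}

\paragraph{Notation.}
Fix a generator $f$ and a constant $K\ge2$. For $t\ne0$, let
\[
\sigma(t)=\frac{f(e^t)}{e^t-1}.
\]
By convexity, $\sigma$ is nondecreasing, and it has the sign of $t$. For $t\in\R$ and $r>0$, $r\ne1$, let
\[
\Gamma(t,r)=\frac{f(r)-Ke^tf(re^{-t})}{r-1},\qquad G(t)=\Bigl\{z\in\R:\ \sup_{r>1}\Gamma(t,r)\le z\le\inf_{r<1}\Gamma(t,r)\Bigr\}.
\]
Equivalently, $z\in G(t)$ if and only if
\begin{equation}\label{eq:G}
(r-1)z\ge f(r)-Ke^tf(re^{-t})\qquad\text{for all }r>0 .
\end{equation}
The sets $G(t)$ are compact intervals, possibly empty. Their graph is closed, and they are bounded locally uniformly in $t$, since $\Gamma(t,2)\le z\le\Gamma(t,1/2)$ on $G(t)$. Taking $r=e^t$ and $r=e^{-t}$ in \eqref{eq:G} gives
\begin{equation}\label{eq:sandwich}
|\sigma(t)|\le\sgn(t)\,z\le K(1+e^t)\,|\sigma(-2t)|\qquad(t\ne0,\ z\in G(t)).
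\end{equation}
We also have
\begin{equation}\label{eq:zero}
G(t)\neq\emptyset\text{ for all }t\quad\Longrightarrow\quad f(0+)<\infty .
\end{equation}
Indeed, let $Ke^t=1/2$ and $z\in G(t)$. For $r<e^t$ we have $f(re^{-t})\le f(r)$, so \eqref{eq:G} gives $f(r)\le2|z|$.

Finally, $H$ denotes an increasing bijection of $\R$ with $H(0)=0$, such that $H$ and $H^{-1}$ are $L$-Lipschitz. For Theorems~\ref{thm:main} and~\ref{thm:count}, both $H$ and the link $h$ are the identity. The general case is used in Appendix~\ref{s:app}.

\begin{lemma}\label{lem:poly}
If a polynomial $P$ satisfies $P(t)\in G(H(t))$ for all $t\in\R$, then $f\asymp f_{a,d}$ for some odd $1\le a\le d$.
\end{lemma}

\begin{proof}
By \eqref{eq:sandwich}, $tP(t)>0$ for $t\ne0$. The lowest and highest degrees $a$ and $d$ occurring in $P$ are therefore odd, and $|P(t)|\asymp|\psi_{a,d}(t)|\asymp|\psi_{a,d}(H(t))|$. The left inequality in \eqref{eq:sandwich} gives $|\sigma(w)|\lesssim|\psi_{a,d}(w)|$ for all $w\ne0$. The right one gives $|\sigma(-2w)|\gtrsim|\psi_{a,d}(w)|\asymp|\psi_{a,d}(-2w)|$ for nonzero $w\le1/2$. Thus $|\sigma|\asymp|\psi_{a,d}|$ on $[-1,\infty)\setminus\{0\}$. By \eqref{eq:shape},
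\[
f(x)\asymp|x-1|\,|\psi_{a,d}(\ln x)|\asymp f_{a,d}(x)\qquad(x\ge1/e).
\]
On $(0,1/e]$, both generators lie between positive constants, by \eqref{eq:zero}.
\end{proof}

In the next two steps, $\Sm$ is $C$-sufficient for $(f,\T)$ with link $h$, and $K=2C$. Given $y_0,y_1\in\spn\T$ with a common zero $x_*\in\Omega$, we set
\[
U=\{x\in\Omega:\ y_0(x),y_1(x)\in I\},\qquad w=h(y_1)-h(y_0)\ \text{ on }U .
\]

\begin{step}[Perturbations invisible to the moments]\label{step:rare}
Let $v:U\to\R$ have finite support and satisfy $\sum_xv(x)S^j(x)=0$ for all $j$. Let $r$ be a positive function on the support of $v$ such that $v\,(r-1)>0$. Then
\begin{equation}\label{eq:rare}
\sum_{x:\,v(x)\ne0}v(x)\,\Gamma\bigl(w(x),r(x)\bigr)\le0 .
\end{equation}
\end{step}

\begin{proof}
The term of $x_*$, if present, is nonpositive because $w(x_*)=0$. Let $Z$ be the rest of the support, $\X=Z\cup\{x_*\}$, and $\pi=v/(r-1)>0$ on $Z$. For small $\eta>0$, let $\lambda$ be equal to $\eta\pi e^{-h(y_0)}$ on $Z$, with the remaining mass at $x_*$.

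For each small $c$, the total mass of $\lambda e^{h(y_i+c)}$ tends to $e^{h(c)}$ as $\eta\to0$. By the intermediate value theorem, there are constants $c_0,c_1$, tending to $0$ with $\eta$, such that
\[
p=\lambda e^{h(y_0+c_0)}\in\E,\qquad q=\lambda e^{h(y_1+c_1)}\in\E .
\]
Put $\mu=p+\eta v$. As $\eta\to0$, the three masses at $x_*$ tend to $1$, while on $Z$
\[
p/\eta\to\pi,\qquad q/\eta\to\pi e^w,\qquad\mu/\eta\to\pi r .
\]
In particular, $\mu\in M^\Sm_p$ for small $\eta$.

Apply Definition~\ref{def:suff} with $\nu=p$. Since $D_f(p,\hat\nu)\le CD_f(p,p)=0$, we must have $\hat\nu=p$. Hence
\begin{equation}\label{eq:weak}
D_f(\mu,p)\le C\,D_f(\mu,q).
\end{equation}
Let $\kappa=f'(1+)$, so that $f(x)\ge\kappa|x-1|$. As $\mu$ and $q$ have mass one, $(\mu(x_*)-q(x_*))/\eta$ tends to $\sum_Z\pi(e^w-r)$. The contribution of $x_*$ to $D_f(\mu,q)/\eta$ therefore tends to
\[
\kappa\Bigl|\sum_Z\pi(e^w-r)\Bigr|\le\sum_Z\pi e^wf(re^{-w}).
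\]
Dividing \eqref{eq:weak} by $\eta$ and letting $\eta\to0$ gives $\sum_Z\pi f(r)\le2C\sum_Z\pi e^wf(re^{-w})$. This says that the terms of $Z$ in \eqref{eq:rare} have a nonpositive sum.
\end{proof}

\begin{step}[Test functions]\label{step:test}
Assume that the range of some element of $\spn\T$ contains an open interval. Then $G(t)\ne\emptyset$ for all $t$. Moreover, for all $y_0,y_1\in\spn\T$ with a common zero, there is $\varphi\in\spn\Sm$ such that $\varphi(x)\in G(w(x))$ for every $x\in U$.
\end{step}

\begin{proof}
Fix $t\in\R$ and $0<r_-<1<r_+$. Take $y_0=0$, and take $y_1$ whose range contains $0$ and a neighbourhood of $h^{-1}(t)$. For $\varepsilon>0$, choose $N+2$ points at which $|w-t|<\varepsilon$. They carry a nonzero $v$ orthogonal to $\Sm$. Since $S^0\equiv1$, we can normalize $v$ so that its positive and negative parts both have mass one. Use \eqref{eq:rare} with $r=r_+$ where $v>0$ and $r=r_-$ where $v<0$, and let $\varepsilon\to0$. We get $\Gamma(t,r_+)\le\Gamma(t,r_-)$, so $G(t)\ne\emptyset$.

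Now let $y_0,y_1$ be arbitrary, and let $U_0\subset U$ be finite. Suppose that the compact box $\prod_{x\in U_0}G(w(x))$ does not meet the restriction of $\spn\Sm$ to $U_0$. By separation, some $v$ on $U_0$ is orthogonal to $\Sm$ and has $\min_z\langle v,z\rangle>0$ over the box. This minimum is the supremum over $r$ of the left side of \eqref{eq:rare}, a contradiction.

The restrictions of $\spn\Sm$ to $U$ form a finite-dimensional space. In it, the functions satisfying the constraints on $U_0$ thus form a nonempty closed set. This set is compact once $U_0$ is large enough for restriction to $U_0$ to be injective. The finite intersection property gives $\varphi$.
\end{proof}

\subsection{From test functions to a polynomial}

The bounds \eqref{eq:sandwich} are far apart for large positive $t$. The next lemma transfers information from the region where $y<0$.

\begin{lemma}\label{lem:cube}
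Let $F$ be a finite-dimensional space of functions on a nonempty open set $O\subset\R^k$. There is an open cube $Q\subset O$ with the following property. For every nonempty open $Q'\subset Q$, there is $R$ such that
\[
\sup_Q|\varphi|\le R\,\sup_{Q'}|\varphi|\qquad\text{for all }\varphi\in F\text{ bounded on }Q .
\]
\end{lemma}

\begin{proof}
Choose $Q$ so that the space $F|_Q$ of restrictions has the least dimension. Restriction from $Q$ to any smaller cube is then injective on $F|_Q$. The two suprema are therefore norms on the finite-dimensional space of bounded elements of $F|_Q$, and they are equivalent.
\end{proof}

\begin{step}[Polynomial growth]\label{step:growth}
Let $F$ be a finite-dimensional space of functions on an open interval $O$. Suppose that, for every nonconstant affine $y$ vanishing in $O$, some $\varphi_y\in F$ satisfies $\varphi_y\in G(H(y))$ pointwise. Then $\sigma(t)=O(t^B)$ as $t\to+\infty$, for some $B\ge0$.
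\end{step}

\begin{proof}
After an affine change of variable, the interval given by Lemma~\ref{lem:cube} is $Q=(-1,5L^2)$. Take $Q'=(-1,0)$ and $y(x)=tx$, with $t>0$. The function $\varphi_y$ is bounded on $Q$, because $G$ is locally bounded. By \eqref{eq:sandwich}, $|\varphi_y|\le2K\sigma(2Lt)$ on $Q'$, and $\varphi_y(4L^2)\ge\sigma(4Lt)$. Thus $\sigma(4Lt)\le2KR\,\sigma(2Lt)$ for all $t>0$, and the claim follows by iteration.
\end{proof}

We now recall the smoothing property of the Radon transform, in the form that we need.

\begin{lemma}\label{lem:radon}
Let $m\ge1$, and let $\rho,\chi$ be bounded, measurable, compactly supported real functions on $\R^{2m}\times\R$. Then
\[
\Lambda(t)=\iiint\rho(u,c)\,\chi(b,\,u\cdot b+c+t)\dd u\dd b\dd c
\]
is of class $C^m$, and $|\Lambda^{(m)}|\le(2\pi)^m\|\rho\|_2\|\chi\|_2$.
\end{lemma}

\begin{proof}
Let hats denote Fourier transforms in the last variable. By Parseval's identity in $c$,
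\[
\Lambda(t)=\int e^{2\pi i\xi t}\,W(\xi)\dd\xi,\qquad W(\xi)=\iint\overline{\hat\rho(u,\xi)}\,\hat\chi(b,\xi)\,e^{2\pi i\xi\,u\cdot b}\dd u\dd b .
\]
The exchange of integrals is justified by the Cauchy--Schwarz inequality and the compact supports. By Plancherel's theorem, the operator with kernel $e^{2\pi i\xi u\cdot b}$ has norm $|\xi|^{-m}$ on $L^2(\R^{2m})$. Hence $|\xi|^m|W(\xi)|\le\|\hat\rho(\cdot,\xi)\|_2\|\hat\chi(\cdot,\xi)\|_2$. The right side has integral at most $\|\rho\|_2\|\chi\|_2$, so we may differentiate $m$ times under the integral sign.
\end{proof}

The following step, which does not involve divergences, is where the exponents become integers.

\begin{step}[Rigidity]\label{step:rigid}
Let $J(t)$, $t\in\R$, be nonempty compact intervals with closed graph, bounded locally uniformly in $t$. Assume that $\max_{z\in J(t)}|z|=O(|t|^B)$ as $t\to-\infty$, where $B\ge0$, and let $m>B$ be an integer. Let $F$ be a finite-dimensional space of functions on $\R^{2m+1}$. Suppose that, for every nonconstant affine $y$, some $\varphi_y\in F$ satisfies $\varphi_y\in J(y)$ pointwise. Then there is a polynomial $P$ with $P(t)\in J(t)$ for all $t$.
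\end{step}

\begin{proof}
Write points as $(b,z)\in\R^{2m}\times\R$. After a translation and a dilation, the cube $Q$ of Lemma~\ref{lem:cube} contains
\[
Q_0=[0,1]^{2m}\times[-1,2m+2].
\]
Let $Q'=(0,1)^{2m}\times(-1,0)$, and let $(\chi_i)$ be a basis of the bounded elements of $F|_Q$. For an integer $s\ge1$ and $(u,c)\in[0,1]^{2m}\times[0,1]$, consider
\[
y_{u,c}(b,z)=s\,(z-u\cdot b-c).
\]
On $Q'$ we have $-(2m+2)s<y_{u,c}<0$, so $|\varphi_{y_{u,c}}|\lesssim s^B$ there. This function is bounded on $Q$, and Lemma~\ref{lem:cube} extends the estimate to $Q$. Therefore, on $Q$,
\begin{equation}\label{eq:rank}
\varphi_{y_{u,c}}=\sum_i\rho_i(u,c)\,\chi_i,\qquad|\rho_i(u,c)|\lesssim s^B ,
\end{equation}
with a constant independent of $s$, $u$ and $c$.

These functions need not be measurable, so we discretize. Let $[\,\cdot\,]$ round each coordinate down to a multiple of $s^{-2}$. Put $\tilde\rho_i=\rho_i\circ[\,\cdot\,]$ on $[0,1]^{2m+1}$ and $\tilde\chi_i=\chi_i\circ[\,\cdot\,]$ on $Q_0$, and extend both by zero. Define
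\[
A_s(t)=\sum_i\iiint\tilde\rho_i(u,c)\,\tilde\chi_i\bigl(b,\,u\cdot b+c+t/s\bigr)\dd u\dd b\dd c .
\]
By Lemma~\ref{lem:radon} and \eqref{eq:rank},
\begin{equation}\label{eq:flat}
\sup_t|A_s^{(m)}(t)|\lesssim s^{B-m}\longrightarrow0 .
\end{equation}

For $|t|\le s$, the number $A_s(t)$ is the average, over $(u,b,c)\in[0,1]^{4m+1}$, of the values $\varphi_{y_{[u],[c]}}([b],[z])$ with $z=u\cdot b+c+t/s$. At such a point,
\[
\bigl|y_{[u],[c]}([b],[z])-t\bigr|\le(4m+2)/s .
\]
So $A_s(t)$ is an average of elements of intervals $J(t')$ with $|t'-t|\le(4m+2)/s$. It follows that the $A_s$ are uniformly bounded on $[-1,1]$. Since $J$ is locally bounded with closed graph, and $J(t)$ is convex, it also follows that the distance from $A_s(t)$ to $J(t)$ tends to $0$ for each $t$.

Let $P_s$ be the Taylor polynomial of $A_s$ at $0$ of degree $m-1$. By \eqref{eq:flat}, $A_s-P_s\to0$ locally uniformly. The $P_s$ are then uniformly bounded on $[-1,1]$, so a subsequence converges coefficientwise to a polynomial $P$. This polynomial satisfies $P(t)\in J(t)$ for every $t$.
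\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It remains to treat a finitely adapted $f$. For each $k$, apply Step~\ref{step:test} to $\T=(1,x_1,\dots,x_k)$ on $\R^k$, with $y_0=0$. We obtain a constant $K$, depending on $k$, and a finite-dimensional space containing a function $\varphi_y\in G(y)$ for every nonconstant affine $y$.

For $k=1$, Step~\ref{step:growth} gives $\sigma(t)=O(t^B)$. This is a property of $f$ alone. Fix an integer $m>B$ and take $k=2m+1$. By \eqref{eq:sandwich}, the elements of $G(t)$ have modulus at most $2K\sigma(2|t|)$ for $t<0$. Step~\ref{step:rigid} applies with $J=G$, and Lemma~\ref{lem:poly} gives $f\asymp f_{a,d}$.
\end{proof}

\begin{remark}\label{rem:assouad}
For $f'(x)=\ln x+\ln x\,|\ln x|$, the proof shows that the affine features on $\R^7$ have no finite sufficient family. One dimension would not be enough. By the embedding theorem of \citet{assouad}, there is a map $\Phi$ from $\R$ to a Euclidean space of finite dimension with $\|\Phi(x)-\Phi(c)\|^2\asymp|x-c|$. For $y=s(x-c)$, the function $y+y\,|s|\,\|\Phi(x)-\Phi(c)\|^2$ is then within a constant factor of $y+y|y|$, and it lies in a fixed finite-dimensional space. By Remark~\ref{rem:weights}, the family $(1,x)$ does have finitely many sufficient moments for this generator.
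\end{remark}

\subsection{The number of moments}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
In each case, let $\varphi_y\in\spn\Sm$ be the test function given by Step~\ref{step:test} for $y_0=0$ and $y_1=y$.

(i) We have $f(0+)<\infty$ by \eqref{eq:zero}. Since $f(x)=(x-1)\sigma(\ln x)$, the upper bound follows from Step~\ref{step:growth}. For the lower bound, keep $Q=(-1,5)$ and $Q'=(-1,0)$ from that step, and let $y_j(x)=nx-j$ for $1\le j\le n$. By \eqref{eq:sandwich} and Lemma~\ref{lem:cube}, $\sup_Q|\varphi_{y_j}|\le2KR\,\sigma(4n)$. If $i<j$, then $\varphi_{y_i}-\varphi_{y_j}\ge\sigma(1/2)$ at the point $(j-1/2)/n$. Comparing volumes in a normed space of dimension at most $N+1$ gives
\[
n\le\bigl(1+4KR\,\sigma(4n)/\sigma(1/2)\bigr)^{N+1}.
\]
Hence $\sigma(t)\gtrsim t^{1/(N+1)}$ for large $t$. Enlarging $B$ absorbs the constants.

(ii) We use the trace bound on the rank, as in \citet{alon}. For $u,x\in\{-1,1\}^k$, let $y_u(x)=u\cdot x/\sqrt k$ and $M_{ux}=\varphi_{y_u}(x)$. The matrix $M$ has rank at most $N+1$. Its diagonal entries are at least $\sigma(\sqrt k)\gtrsim k^{d/2}$. By \eqref{eq:sandwich}, $|M_{ux}|\lesssim Ce^{2|y_u(x)|}$; this also holds where $y_u(x)=0$, since \eqref{eq:G} and $f'(1)=0$ give $G(0)=\{0\}$. The average over $x$ of $e^{4|y_u(x)|}$ is at most $2\cosh(4/\sqrt k)^k\le2e^8$. Therefore
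\[
N+1\ge\frac{(\operatorname{tr}M)^2}{\sum_{u,x}M_{ux}^2}\gtrsim\frac{4^kk^d}{4^kC^2}.
\]

(iii) The condition is sufficient by Theorem~\ref{thm:main} and Remark~\ref{rem:invariance}. Conversely, the test function of $y(x)=x$ is a polynomial, so $f\asymp f_{a,d}$ by Lemma~\ref{lem:poly}. The test function of $y(x)=x^k$ has degree at most $N$, and it is at least $\sigma(x^k)\gtrsim x^{dk}$ for $x\ge1$. Hence $N\ge dk$.
\end{proof}

\section{An explicit example}\label{s:example}

Maximum entropy does not itself achieve the guarantee of Theorem~\ref{thm:main}. Take $\T=(1,x)$ and $\X=\{-1,1,\ell\}$, with $\ell\to\infty$. Let
\[
\lambda\propto\bigl(1,\ 1,\ e^{-\ell}/\ell\bigr),\qquad q\propto\lambda e^x\propto\bigl(e^{-1},\ e,\ 1/\ell\bigr).
\]
Let $\mu$ have the same mean as $\lambda$, with $\mu(\ell)=1/(2\ell)$. Its other two masses tend to $3/4$ and $1/4$.

\begin{itemize}
\item The maximum-entropy reconstruction from the mean is $\lambda$. It underestimates the probability of the outcome $\ell$ by a factor asymptotic to $e^\ell$. Its KL error stays bounded, whereas $D_{1,3}(\mu,\lambda)\sim\ell^2/2$.
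\item The ratios $\mu/q$ are bounded, so $D_{1,3}(\mu,q)=O(1)$. From the first three moments, Theorem~\ref{thm:main} gives a member $\hat\nu$ of the same one-parameter family with $D_{1,3}(\mu,\hat\nu)\le81\,D_{1,3}(\mu,q)=O(1)$. In particular, $\ln(\mu(\ell)/\hat\nu(\ell))\le O(\ell^{1/3})$.
\end{itemize}

\section{Conclusion}

The $f$-divergences that can be minimized over exponential families from finitely many moments, up to a constant factor, are those comparable to $D_{a,d}$ with $a$ and $d$ odd. KL is the only one for which the number of moments is linear in the number of features, and its usual competitors are not on the list at all.

Three questions remain. The dimension used in our proof depends on $f$; Remark~\ref{rem:assouad} shows that one feature does not force odd exponents, and we do not know whether two do. The negative results use the requirement that the moment functions serve for every reference measure, and more divergences may appear if they can be tailored to it. Finally, the closest-pair problem that defines $\hat\nu$ need not be convex, and we have not addressed its computational cost.

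\appendix
\section{Deformed exponential families}\label{s:app}

We prove Theorem~\ref{thm:deformed}. The link $h=\ln\circ(g')^{-1}$ is $C^1$ with $h'>0$, and $(h^{-1})'(u)=e^ug''(e^u)$. By integration, the condition on $g$ is equivalent to
\begin{equation}\label{eq:link}
I=\R\qquad\text{and}\qquad h'(t)\asymp(1+|t|)^{n-1},
\end{equation}
since either condition implies $1+|h(t)|\asymp(1+|t|)^n$.

\paragraph{Sufficiency.}
Under \eqref{eq:link} with $n$ odd, the increments of $h$ are comparable to those of $t+t^n$. Let $p=\lambda e^{h(y_0)}$ and $q=\lambda e^{h(y_1)}$. The function
\[
\psi_{1,d}\bigl(y_1+y_1^n-y_0-y_0^n\bigr)\in\spn\T^{[dn]}
\]
has the sign of $\gamma=\psi_{1,d}(\frac12\ln(q/p))$ and is within a constant factor of it. By Remark~\ref{rem:weights}, $\T^{[dn]}$ is sufficient.

\paragraph{Necessity: the link.}
For each $k$, take $\Omega=\R^k\cup\{*\}$, and let $\T$ span the functions that are affine on $\R^k$ and arbitrary at $*$. Any two affine functions, extended by $0$ at $*$, have a common zero, so Step~\ref{step:test} applies to them. Let $F_k$ be the restriction of $\spn\Sm$ to $\R^k$. We use twice the fact that a pointwise bounded sequence in a finite-dimensional space of functions has a subsequence converging pointwise to an element of that space.

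Let $y$ be affine, and let $\varphi_j$ be the test function of $(y_0,y_1)=(y,\,y+1/j)$. We have $|\sigma(t)|\asymp|t|$ near $0$. By \eqref{eq:sandwich}, the sequence $j\varphi_j$ is therefore pointwise bounded on $\{y\in I\}$, and a limit point gives $\varphi\in F_k$ with
\begin{equation}\label{eq:hprime}
A^{-1}h'(y)\le\varphi\le A\,h'(y)\qquad\text{on }\{y\in I\},
\end{equation}
where $A$ does not depend on $y$.

Take $k=1$, let $Q$ be given by Lemma~\ref{lem:cube}, and let $Q'$ be its left half. For nonzero $t\in I$, let $y$ send the left and right endpoints of $Q$ to $0$ and $t$. Writing $[0,t]$ for the segment between these numbers, we get from \eqref{eq:hprime}
\[
\max_{[0,t]}h'\le A^2R\,\max_{[0,t/2]}h' .
\]
If $I$ had a finite endpoint, $h'$ would be bounded near it, contradicting $h(I)=\R$. So $I=\R$, and iteration shows that $h'$ has polynomial growth. For a large odd $k$, Step~\ref{step:rigid} now applies with $J(t)=[A^{-1}h'(t),A\,h'(t)]$. Thus $h'$ is comparable to a positive polynomial. Its degree is even, which gives \eqref{eq:link} with $n$ odd.

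\paragraph{Necessity: the loss.}
Put $h_j(t)=h(j+j^{1-n}t)-h(j)$. By \eqref{eq:link}, there is $L$ such that $L^{-1}\le h_j'\le L$ on $[-j/2,j/2]$ for all $j\ge1$. A subsequence converges locally uniformly to a function $H$ as in Section~\ref{s:proof}.

For affine $y$ on $\R^k$, the test function of $(y_0,y_1)=(j,\ j+j^{1-n}y)$ lies pointwise in $G(h_j(y))$. Since $G$ is locally bounded with closed graph, a limit point $\varphi_y\in F_k$ along the subsequence lies pointwise in $G(H(y))$. Step~\ref{step:growth}, with $k=1$, gives $\sigma(t)=O(t^B)$. By \eqref{eq:sandwich}, Step~\ref{step:rigid} then applies with $J=G\circ H$ and a large odd $k$. Lemma~\ref{lem:poly} gives $f\asymp f_{a,d}$, and $a=1$ because $f(x)\asymp(x-1)^2$ near $1$. \qed

\end{document}
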